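\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\title{Spontaneous Modes of Homogeneous Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modes of a homogeneous gradient flow are commonly read as structures that were already present in the data. We test this reading for the flows $\psi_t=\dv\nabla F(\nabla\psi)$ of zero-mean images on the two-dimensional torus, where $F$ is even, elliptic and homogeneous of degree $p\ge 3/2$. The $p$-Laplacian flow is the main example. We prove that, unless the flow is linear, there is an exponent $\alpha>0$ with the following property. Any smooth image can be perturbed by an arbitrarily small amount in the H\"older--Besov norm $C^{\alpha-1}$ so that, after an arbitrarily short time, its flow follows that of any other prescribed image, to any given $L^2$ accuracy. This norm is strictly stronger than Meyer's texture norm, although the perturbations are large in $L^2$. In the limit we obtain solutions that are ordinary energy solutions for $t>0$, attain their smooth initial condition in $C^{\alpha-1}$ at a power rate, and are not determined by it. In particular, any mode can be approximated by a flow that starts from zero. We also prove that none of this can happen when $\alpha>1/2$.
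\end{abstract}

\section{Introduction}
Many methods of data analysis look for latent structures by letting the data evolve. Fine details disappear first, and what survives is regarded as the coarse content of the signal. For linear diffusion this is exact, since every Fourier mode decays on its own. Nonlinear spectral decompositions apply the same principle to total variation and other one-homogeneous functionals \cite{G14,BGMEC,BBCN} and to the $p$-Dirichlet energy \cite{CG20}. Dynamic mode decomposition (DMD) \cite{Schmid} and Koopman analysis \cite{CG21} apply it to snapshots of a general flow.

The two lines of work meet in the paper of Cohen, Azencot, Lifshits and Gilboa \cite{CALG}. They consider
\[
\psi_t=P(\psi),\qquad \psi(0)=f,
\]
where $-P$ is the gradient of a $p$-homogeneous functional. An eigenfunction $P(\phi)=\lambda\phi$ evolves as $a(t)\phi$ with an explicit decay profile, and eigenfunctions also describe the last stage of the flow \cite{BB}. In \cite{CALG} the modes of the flow are extracted by a time-rescaled DMD and sorted by extinction time. Their coefficients are the projections of $f$ on them. This raises a question that does not depend on the algorithm: \emph{are the long-lived modes determined by the coarse content of $f$?}

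To make the question precise, write a perturbation of $f$ as $\dv w$. Meyer's texture norm $G$ \cite{Meyer} measures $w$ in $L^\infty$. We also measure $w$ in $C^\alpha$, and call the resulting norm $G^\alpha$. It is equivalent to the norm of $C^{\alpha-1}=B^{\alpha-1}_{\infty,\infty}$. A computation at one scale suggests that every $\alpha>0$ is safe. Indeed, a pattern $N^{1-\alpha}U(Nx)$ is bounded in $G^\alpha$, and the total flux that it produces during its whole life is $O(N^{-\alpha})$.

We show that this suggestion is wrong for every nonlinear elliptic flow $\psi_t=\dv\nabla F(\nabla\psi)$ on the two-dimensional torus with $F$ even and homogeneous of degree $p\ge3/2$. A periodic pattern transports a net amount of mass while it decays. If its amplitude varies in space, the transported mass forms a coarser pattern. We arrange for the coarser pattern to transport four times as much as the finer one, and we repeat this indefinitely with a \emph{fixed} ratio between consecutive scales. The flux is then amplified by a power of the frequency.

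\paragraph{Earlier work}
Initial traces of nonnegative solutions of the $p$-Laplacian flow were studied by DiBenedetto and Herrero \cite{DH89,DH90}. Our solutions change sign, and their traces are distributions. Irregular solutions for operators of $p$-Laplacian type were constructed by convex integration in \cite{BMS,CT}. Those lie below the energy class, whereas ours follow the usual contraction semigroup at all positive times. The closest precedents concern the Navier--Stokes equations. There, transfer from high to low frequencies gives norm inflation \cite{BP}, non-uniqueness from critical data \cite{CP}, and an inverse cascade that starts from smooth data \cite{CDP}. These works use a quadratic nonlinearity at regularity $-1$. The idea that each scale should create the next one is taken from them. Norm inflation above the scaling regularity is known for the cubic heat equation \cite{COW}, where high frequencies act directly on low ones. In our setting there is no linear part to expand around, and a single scale has a negligible effect. Two further ideas are borrowed. Lemma \ref{lem:shrink} adds oscillations orthogonal to a given field, as Nash did \cite{Nash}, and our pair of theorems parallels the H\"older theory of isometric embeddings \cite{CDS}. Lemma \ref{lem:relax} is a continuous-time form of an argument of DeVore and Temlyakov for greedy algorithms \cite{DT}.

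\paragraph{Main contributions and structure of paper}
All results are for zero-mean images on the two-dimensional torus, with $F$ even, $p$-homogeneous and elliptic in the sense of Eq. \eqref{eq:E}.
\begin{enumerate}
\item If $p\ge3/2$ and $F$ is not quadratic, there is $\alpha>0$ such that every $G^\alpha$-neighborhood of every smooth image contains data whose flow approximates any prescribed flow after a short time (Theorem \ref{th:main}). Nonlinear operators of degree one ($p=2$) are included.
\item Under the same assumptions, every smooth image is the initial condition, in $G^\alpha$, of solutions that approximate any prescribed flow. We call the modes that arise in this way \emph{spontaneous}.
\item For every $p>1$, the flow of a smooth image is stable and unique in $G^\alpha$ when $\alpha>1/2$ (Theorem \ref{th:stable}).
\item Under the assumptions of the first item, every $G^\alpha$-continuous Koopman eigenfunctional is constant. If also $p<2$, the extinction time is unbounded on every $G^\alpha$-ball around a smooth image.
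\end{enumerate}
Sec. \ref{sec:pre} fixes the setting. Sec. \ref{sec:main} contains the construction and the two theorems. Sec. \ref{sec:res} gives the consequences for mode decompositions, and Sec. \ref{sec:con} lists what is left open. The homogenization estimates are proved in Appendix \ref{sec:app}.

\section{Preliminaries}\label{sec:pre}
Let $\T=\R^2/\mathbb Z^2$, with fundamental cell $Q=[0,1]^2$. An \emph{image} is an element of $\Hs$, the space of zero-mean functions in $L^2(\T)$. We write $\norm\cdot$ for the $L^2$ norm, $\norm\cdot_q$ for the $L^q$ norm, and $p'=p/(p-1)$. Rotation by a right angle is denoted by $\perp$. Constants $c,C>0$ depend only on $F$ and on the quantities that are fixed in the statement at hand.

\subsection{Homogeneous flows in divergence form}
Let $p>1$ and let $F\in C^1(\R^2)$ satisfy $F(b\xi)=|b|^pF(\xi)$ for $b\in\R$. Throughout, $A=\nabla F$ is \emph{elliptic}: for $\xi\neq\eta$,
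\begin{equation}\label{eq:E}
\begin{split}
|A(\xi)-A(\eta)|&\le C(|\xi|+|\eta|)^{p-2}|\xi-\eta|,\\
(A(\xi)-A(\eta))\cdot(\xi-\eta)&\ge c(|\xi|+|\eta|)^{p-2}|\xi-\eta|^2.
\end{split}
\end{equation}
The choice $F=|\xi|^p/p$ gives the $p$-Laplacian. We set
\[
P(\psi)=\dv A(\nabla\psi),\qquad J(\psi)=\Big(p\int_\T F(\nabla\psi)\Big)^{1/p},\qquad \norm f_*=\sup_{J(v)\le1}\inp fv .
\]
Then $J$ is a norm equivalent to $\norm{\nabla\psi}_p$, with $\inp{P(\psi)}\psi=-J(\psi)^p$ and $\norm{P(\psi)}_*=J(\psi)^{p-1}$.

By \cite{Brezis}, $P$ generates a continuous semigroup of contractions $S_t$ on $\Hs$. The flow $\psi(t)=S_tf$ is locally Lipschitz for $t>0$, it satisfies $\norm{\psi_t(t)}\le\norm f/t$, and $J(\psi(t))$ is nonincreasing. Homogeneity gives
\begin{equation}\label{eq:hom}
S_t(bf)=b\,S_{|b|^{p-2}t}f,\qquad b\ne0.
\end{equation}
By a \emph{solution} we mean a curve $\psi:(0,\infty)\to\Hs$ with $\psi(t+s)=S_t\psi(s)$ for all $s,t>0$.

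We use three elementary estimates. First, $\frac12\frac d{dt}\norm\psi^2=-J(\psi)^p$ and $\norm\psi\le CJ(\psi)$. Hence
\begin{equation}\label{eq:decay}
\frac d{dt}\norm\psi\le-c\norm\psi^{p-1},\qquad
\int_t^\infty\norm{A(\nabla\psi)}_{p'}\le C\norm{\psi(t)},\qquad
J(\psi(t))^p\le\frac{\norm{\psi(t/2)}^2}{t}.
\end{equation}
Second, if $\norm{\psi(s)}_*\le M$ for $s\le t$, then $\norm\psi^2\le MJ(\psi)$ there. Integrating the energy identity gives
\begin{equation}\label{eq:smooth}
\norm{\psi(t)}^2+J(\psi(t))\le C_M\,t^{-1/(p-1)},
\end{equation}
with no dependence on $\norm f$. Third, let $I(u,v)=\int(A(\nabla u)-A(\nabla v))\cdot(\nabla u-\nabla v)$. Two flows satisfy
\begin{equation}\label{eq:diss}
\int_t^\infty I(u,v)\le\tfrac12\norm{u(t)-v(t)}^2,
\end{equation}
and Eq. \eqref{eq:E} with H\"older's inequality yields
\begin{equation}\label{eq:flux}
\norm{A(\nabla u)-A(\nabla v)}_{p'}\le C\,I^{1/p'}+C\,\mathbf 1_{p>2}\,I^{1/2}\norm{\nabla v}_p^{(p-2)/2}.
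\end{equation}
The last inequality holds for arbitrary vector fields in place of $\nabla u$ and $\nabla v$.

\subsection{Potentials and texture norms}
A \emph{potential} of $f\in\Hs$ is a vector field $w\in L^{p'}(\T)$ with $\dv w=f$. For $0<\alpha<1$ let
\[
\norm f_G=\inf_{\dv w=f}\norm w_\infty,\qquad \norm f_{G^\alpha}=\inf_{\dv w=f}\norm w_{C^\alpha}.
\]
The second norm is equivalent to that of $B^{\alpha-1}_{\infty,\infty}$. The $j$th Littlewood--Paley block of $f$ is bounded by $C\min\{2^j\norm f_G,2^{j/2}\norm f_4\}$, so
\begin{equation}\label{eq:interp}
\norm f_{G^\alpha}\le C\norm f_G^{1-2\alpha}\norm f_4^{2\alpha},\qquad 0<\alpha\le\tfrac12 .
\end{equation}
We also need a version of the $G$-norm in which the test functions are not periodic,
\[
\norm f_Q=\sup\Big\{\int_Qf\varphi:\ \varphi\in C^1(Q),\ \int_Q|\nabla\varphi|\le1\Big\}.
\]
Duality and the planar Sobolev--Poincar\'e inequality give $\norm f_G\le\norm f_Q\le C\norm f$.

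The flow lifts to potentials by
\[
\Phi_tw=w+\int_0^tA(\nabla S_s\dv w)\,ds,\qquad 0\le t\le\infty .
\]
Thus $\dv\Phi_tw=S_t\dv w$, and Eq. \eqref{eq:hom} holds for $\Phi_t$ as well. We compare potentials through their divergence and their mean,
\[
d(w,w')=\norm{\dv(w-w')}+\Big|\int_\T(w-w')\Big| .
\]
A field $\nabla^\perp\Psi$ with $\Psi$ periodic is at distance zero from $0$.

\section{Spontaneous modes of nonlinear flows}\label{sec:main}

\subsection{Relaxation and superposition}
The first lemma shows that an error is harmless if it is small in $\norm\cdot_*$ and not too large in $L^2$.

\begin{lemma}[Relaxation]\label{lem:relax}
Let $1<\theta\le2$, $f,g\in\Hs$ and $r>0$, with $r\ge\frac{\theta+1}{\theta-1}J(g)$. Let $\tau$ be the first time at which $J(S_tf)\le r$, and put $\Omega=\int_0^\tau J(S_tf)^{p-1}dt$. Then
\[
\Omega\le2\big(\norm{f-g}_*\norm{f-g}^\theta\big)^{\frac2{2+\theta}}r^{-\frac\theta{2+\theta}},\qquad
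\tau\le r^{1-p}\Omega,\qquad \norm{S_\tau f-g}^2\le2r\big(\norm{f-g}_*+\Omega\big).
\]
\end{lemma}
\begin{proof}
Write $J=J(S_tf)$, $y=\norm{S_tf-g}$ and $\omega(t)=\norm{f-g}_*+\int_0^tJ^{p-1}$. Then $\norm{S_tf-g}_*\le\omega$, so $y^2\le\omega\,(J+J(g))$. This gives the third claim, and the second is immediate. On $(0,\tau)$ we have $yy'\le-J^{p-1}(J-J(g))$ and $J+J(g)\le\theta(J-J(g))$. Therefore
\[
\frac{\omega'}\omega\le\frac{J^{p-1}(J+J(g))}{y^2}\le-\theta\frac{y'}y,\qquad (y^2)'\le-r\omega' .
\]
So $\omega y^\theta$ and $\omega+y^2/r$ are nonincreasing. Use the first quantity until $y$ drops to a level $Y>0$, and the second afterwards. We get $\Omega\le\omega(0)(y(0)/Y)^\theta+Y^2/r$. Now choose $Y^{2+\theta}=r\,\omega(0)y(0)^\theta$.
\end{proof}

The second lemma shows that a smooth image does not interfere with a short process, however fine that process is.

\begin{lemma}[Superposition]\label{lem:super}
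Let $w_0$ be a smooth field and $t\le1$. If $\norm{\Phi_sw}_{p'}\le M$ for $s\le t$, then
\[
d\big(\Phi_t(w_0+w),\,w_0+\Phi_tw\big)\le Ct^{1/(4p)},
\]
where $C$ depends only on $F$, $M$ and $w_0$.
\end{lemma}
\begin{proof}
Let $g=\dv w_0$, $v(s)=S_s\dv w$ and $u(s)=S_s(g+\dv w)$. Put $\zeta=A(\nabla u)-A(\nabla v)$. By Eqs. \eqref{eq:smooth}--\eqref{eq:flux},
\[
\int_0^t\norm\zeta_{p'}\le Ct^{1/p}+C\,\mathbf 1_{p>2}\Big(\int_0^ts^{-\frac{p-2}{p-1}}ds\Big)^{1/2}\le Ct^{1/(2p)} .
\]
This controls the means. Since $\norm{u-v}\le\norm g$, at time $t$ we also have
\[
\norm{u-v-g}^2\le2\norm g^2-2\inp{u-v}g=2\int_0^t\inp\zeta{\nabla g}\le Ct^{1/(2p)}.\qedhere
\]
\end{proof}

\subsection{The drift of a periodic pattern}
\begin{definition}[Drift]
The drift of an image $f$ and the drift of a potential $w$ are the vectors
\[
D_0(f)=\int_0^\infty\!\!\int_\T A(\nabla S_tf)\,dx\,dt,\qquad D(w)=\int_\T\Phi_\infty w=\int_\T w+D_0(\dv w).
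\]
\end{definition}
Both are odd and homogeneous of degree one, and $D(\Phi_tw)=D(w)$. By Eqs. \eqref{eq:diss} and \eqref{eq:flux}, each $\Phi_t$ with $t<\infty$ is continuous for $d$. By Eq. \eqref{eq:decay}, the tail of the integral defining $D_0$ is uniformly small on bounded sets. Hence $D_0$ and $D$ are continuous as well.

For a linear flow $D_0=0$. The next lemma is the only place where nonlinearity is used.

\begin{lemma}[Nonlinear flows drift]\label{lem:drift}
Suppose that $F$ is not a quadratic form, and let $\nu\neq0$. There are two trigonometric polynomials in $\Hs$ whose drifts are linearly independent and none of whose frequencies is orthogonal to $\nu$.
\end{lemma}
\begin{proof}
We first show that the range of $D_0$ spans $\R^2$. Otherwise $e\cdot D_0\equiv0$ for a unit vector $e$. Let $h=e\cdot A$ and let $U\in\Hs$ be Lipschitz. Then
\[
\int_0^t\!\!\int_\T h(\nabla S_sU)=e\cdot\big(D_0(U)-D_0(S_tU)\big)=0 .
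\]
As $s\to0$ we have $S_sU\to U$ weakly in $W^{1,p}$ and $J(S_sU)\le J(U)$, so the convergence is strong by Eq. \eqref{eq:E}. Hence $\int h(\nabla U)=0$. Taking $U=U_1(x_1)+U_2(x_2)$, we find that $\mathbb E\,h(X_1,X_2)=0$ for all independent centered random variables with finitely many values.

The map $A$ is injective, odd and homogeneous, so $A(1,0)$ and $A(0,1)$ are linearly independent. Say $h(1,0)\ne0$. With $X_2=0$ and $X_1\in\{2,-1\}$ we get $2^{p-1}=2$. Thus $p=2$, and $h$ is homogeneous of degree one. Next let $X_j$ equal $x_j$ with probability $1-\eps_j$, and $-x_j(1-\eps_j)/\eps_j$ otherwise. Letting $\eps_1\to0$ and then $\eps_2\to0$ gives $h(x_1,x_2)=h(x_1,0)+h(0,x_2)$. So $\partial_eF=h$ is linear. As $F(te^\perp)=t^2F(e^\perp)$, the function $F$ is quadratic, a contradiction.

By continuity, two trigonometric polynomials have independent drifts. Let $U$ be one of them. It remains to move its frequencies. For $m\in\mathbb N$ consider the integer matrix $B_mx=mx+x^\perp$. It equals $\rho_mO_m$, where $\rho_m>0$ and the rotations $O_m$ tend to the identity. For large $m$, no frequency of $\rho_mU(B_m\cdot)$ is orthogonal to $\nu$. The flow of this function is $\rho_mu_m(B_mx,\rho_m^{2(p-1)}t)$, where $u_m$ is the flow of $U$ for the flux $A_m(\xi)=O_mA(O_m^T\xi)$. Its drift is therefore $O_m^T\int_0^\infty\!\int A_m(\nabla u_m)$. Since $|A_m(\xi)-A(\xi)|\le o(1)|\xi|^{p-1}$, the energy identity for $u_m-S_tU$ gives $\int_0^\infty I(u_m,S_tU)\,dt\to0$. By Eqs. \eqref{eq:decay} and \eqref{eq:flux}, the drift tends to $D_0(U)$. Independence is thus preserved for large $m$.
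\end{proof}

\subsection{From drift to a visible image}
A constant flux has no divergence, so the drift of a periodic pattern cannot be seen. It becomes visible when the pattern is multiplied by a slowly varying amplitude. We need this fact uniformly over patterns of unlimited complexity.

Let $\Ws(\rho,M)$ be the set of smooth fields $W$ on $\T$ that are supported in $[\rho,1-\rho]^2$ and satisfy $\sup_t\norm{\Phi_tW}_{p'}\le M$. No bound on derivatives is imposed. Call a smooth function $b$ \emph{flat} if $\sgn(b)|b|^{1/2}$ is Lipschitz. The next two lemmas are proved in Appendix \ref{sec:app}.

\begin{lemma}[Modulation]\label{lem:mod}
Let $p\ge3/2$, let $b$ be a smooth function on $\T$, and consider either of the following cases, with $N\in\mathbb N$.
\begin{enumerate}
\item[(i)] $W$ is a smooth field, $M=\sup_t\norm{\Phi_tW}_{p'}$, and $W^N(x)=b(x)W(Nx)$.
\item[(ii)] $b$ is flat, $W\in\Ws(\rho,M)$, and $W^N(x)=b(\lfloor Nx\rfloor/N)\,W(Nx)$.
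\end{enumerate}
Then there are times $\tau_N$ such that, as $N\to\infty$,
\[
\tau_N\to0,\qquad d\big(\Phi_{\tau_N}W^N,\ b\,D(W)\big)\to0,\qquad \sup_{t\le\tau_N}\norm{\Phi_tW^N}_{p'}\le M\norm b_\infty+o(1).
\]
In case (ii) the three statements hold uniformly over $W\in\Ws(\rho,M)$.
\end{lemma}

\begin{lemma}[Early times]\label{lem:early}
Let $W\in\Ws(\rho,M)$, and let $w(x)=b_{\lfloor Nx\rfloor}W(Nx)$ with arbitrary numbers $|b_i|\le B$, $i\in(\mathbb Z/N\mathbb Z)^2$. Put $t_N=N^{-2(p-1)}$. Then
\[
\norm{S_t\dv w}_Q\le\max_i\norm{S_{t/t_N}(b_i\dv W)}_Q+Ct,\qquad t\le t_N,
\]
where $C$ depends only on $F,\rho,M,B$ and $N$.
\end{lemma}

\begin{definition}[Generation]
A family of smooth fields \emph{generates} $w$ if, for every $\eps>0$, it contains a field $w'$ with $d(\Phi_tw',w)\le\eps$ for some $t\in[0,\eps]$.
\end{definition}
Generation is transitive, because each $\Phi_t$ is continuous. Lemma \ref{lem:mod}(i) and Lemma \ref{lem:super} give the basic step. For smooth $w_0,b,W$ and any $N_0$,
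\begin{equation}\label{eq:step}
\{\,w_0+b\,W(N\cdot):N\ge N_0\,\}\quad\text{generates}\quad w_0+b\,D(W).
\end{equation}

\subsection{Shrinking the potential}
In this subsection and the next, $p\ge3/2$ and $F$ is not a quadratic form.

\begin{lemma}[Small potentials generate large ones]\label{lem:shrink}
Let $w_0,w$ be smooth fields, $\nu$ a unit vector and $\eps>0$. Consider the fields $w_0+b\nu$, where $b$ is flat, $\norm b_\infty\le\eps$ and $\operatorname{supp}b\subset\operatorname{supp}w$. This family generates $w_0+w$.
\end{lemma}
\begin{proof}
Let $\frac12\le|\zeta|\le1$. By Lemma \ref{lem:drift} and oddness, there is a trigonometric polynomial $U$ with $\zeta\cdot D_0(U)>0$ and with no frequency parallel to $\zeta$. Both conditions are open in $\zeta$. By compactness, there are finitely many such polynomials $U_k$, with drifts $D_k$, and functions $0\le\varphi_k\in C_c^\infty(\R^2\setminus\{0\})$, such that both conditions hold for $U_k$ on $\operatorname{supp}\varphi_k$ and
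\[
\sum_k\varphi_k(\zeta)\,\zeta\cdot D_k\ge1\qquad\text{for }\tfrac12\le|\zeta|\le1 .
\]
Let $W_k=\nabla\Delta^{-1}U_k$, so that $D(W_k)=D_k$. The condition on the frequencies lets us solve
\[
\zeta\cdot\big(W_k(y)+\nabla_y^\perp\Psi_k(y,\zeta)\big)=0
\]
for a trigonometric polynomial $\Psi_k(\cdot,\zeta)$ that depends smoothly on $\zeta$ near $\operatorname{supp}\varphi_k$. These objects depend only on $F$.

Assume first that $\norm w_\infty\le1$. For $\eta>0$ put $b_k=\eta\,\varphi_k(w)$ and
\[
w'=w+\sum_k\Big(b_kW_k(N_kx)-b_kD_k+N_k^{-1}\nabla^\perp\big[b_k\Psi_k(N_kx,w(x))\big]\Big).
\]
The terms with $\nabla^\perp$ affect neither the divergence nor the mean. Applying Eq. \eqref{eq:step} once for each $k$, we see that the fields $w_0+w'$ with all $N_k\ge N_0$ generate $w_0+w$. Also $\operatorname{supp}w'\subset\operatorname{supp}w$. We have $w'=w+\eta q+O(1/N_0)$ uniformly, where $|q|\le C$ with $C$ depending only on $F$, and
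\[
w\cdot q=-\sum_k\varphi_k(w)\,w\cdot D_k .
\]
The oscillating terms have dropped out by the choice of $\Psi_k$. Hence
\[
|w+\eta q|^2\le|w|^2-2\eta\,\mathbf 1_{|w|\ge1/2}+C^2\eta^2\le1-\eta
\]
for a small $\eta$ that depends only on $F$. For large $N_0$ this gives $\norm{w'}_\infty\le1-\eta/3$.

If $\norm w_\infty\le R$, the same argument with $b_k=\eta R\,\varphi_k(w/R)$ and $\Psi_k(\cdot,w/R)$ gives $\norm{w'}_\infty\le(1-\eta/3)R$. By iteration and transitivity, we may assume that $\norm w_\infty$ is as small as we like.

Finally, Lemma \ref{lem:drift} provides trigonometric polynomials $H_1,H_2\in\Hs$ for which the vectors $D(H_j\nu)=D_0(\nu\cdot\nabla H_j)$ form a basis. Write $w=\sum_jc_j(x)D(H_j\nu)$. By Eq. \eqref{eq:step}, the fields $w_0+b\nu$ with $b=\sum_jc_jH_j(N_j\cdot)$ generate $w_0+w$, and $\norm b_\infty\le C_\nu\norm w_\infty\le\eps$. To make $b$ flat, replace it by $b^3/(b^2+\sigma)$. This keeps the support and the bound, and converges to $b$ in $H^1$ as $\sigma\downarrow0$.
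\end{proof}

\subsection{A cascade with a fixed scale ratio}
Lemma \ref{lem:shrink} gives no control on the frequencies, and hence no H\"older bound. We now use it to gain a fixed factor, and then iterate with the uniform part of Lemma \ref{lem:mod}.

\begin{lemma}[Cascade]\label{lem:cascade}
There are $\rho,M,B>0$, an integer $N\ge4$, an exponent $\kappa_0\in(0,\frac1{4p}]$ and fields $W_k\in\Ws(\rho,M)$ such that, for all $k\ge0$ and $t\ge0$,
\begin{gather}
|D(W_k)|=1,\qquad\norm{W_k}_\infty\le B\,4^{-k},\qquad\norm{\nabla W_k}_\infty\le B\,(N/4)^k,\label{eq:c1}\\
\norm{S_t\dv W_k}_Q\le B\,(4^{-k}+t^{\kappa_0}).\label{eq:c2}
\end{gather}
\end{lemma}
\begin{proof}
\emph{The amplifiers.} Some smooth field $w^*$ supported in the open cell has $D(w^*)\ne0$. Otherwise $D_0(f)=\int_Qxf\,dx$ for all smooth images supported there, and by continuity for all images. This fails for $f=\sin2\pi x_1$, whose drift vanishes because $-f$ is a translate of $f$. Normalize $|D(w^*)|=3$, and choose $\rho$ with $\operatorname{supp}w^*\subset[2\rho,1-2\rho]^2$.

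The drift is continuous and conserved by $\Phi_t$. So for each unit vector $\nu$, Lemma \ref{lem:shrink} gives a flat $b$, supported in $\operatorname{supp}w^*$, with
\begin{equation}\label{eq:amp}
\norm b_\infty\le\tfrac14,\qquad|D(b\nu)|>2 .
\end{equation}
This condition is open in $\nu$. Hence there is a finite set $\mathcal B$ of such functions that serves all $\nu$.

\emph{The iteration.} By Eq. \eqref{eq:decay}, there is a constant $C_1$ such that $\int_0^\infty\norm{A(\nabla S_tf)}_{p'}\le C_1$ whenever $\norm f\le1+\max_{\mathcal B}\norm{\nabla b}$. Let $W_0=w^*/3$, and fix $M\ge2(C_1+1)$ with $W_0\in\Ws(\rho,M)$.

Let $W\in\Ws(\rho,M)$ have a drift $\nu$ of length one. Take $b\in\mathcal B$ as in Eq. \eqref{eq:amp}, and form $W^N$ as in Lemma \ref{lem:mod}(ii). The fields $b\nu$ range over a compact set, and the lemma is uniform in $W$. We can therefore fix one large $N$, \emph{independent of $W$}, such that $W^N$ is supported in $[\rho,1-\rho]^2$ and
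\[
|D(W^N)|=|D(\Phi_{\tau_N}W^N)|\ge1,\qquad\sup_{t\ge0}\norm{\Phi_tW^N}_{p'}\le\frac M4+1+C_1\le M .
\]
Here $C_1$ accounts for the times after $\tau_N$. By homogeneity, $W^N/|D(W^N)|$ again belongs to $\Ws(\rho,M)$ and has a drift of length one. Iterating from $W_0$ gives fields
\[
W_{k+1}(x)=b^{(k)}_{\lfloor Nx\rfloor}W_k(Nx),\qquad|b^{(k)}_i|\le\tfrac14 ,
\]
and Eq. \eqref{eq:c1} follows.

\emph{The rate in time.} Choose $\kappa_0\le\frac1{4p}$ so small that $4^{-1-\kappa_0(p-2)}t_N^{-\kappa_0}\le\frac12$. If $B$ is large, Eq. \eqref{eq:c2} holds for $k=0$. By Eq. \eqref{eq:smooth} it then also holds for $t\ge t_N$ and all $k$. For $t\le t_N$ we use induction. Lemma \ref{lem:early} and Eq. \eqref{eq:hom} give
\[
\norm{S_t\dv W_{k+1}}_Q\le\sup_{0<b\le1/4}bB\Big(4^{-k}+(b^{p-2}t/t_N)^{\kappa_0}\Big)+Ct
\le B4^{-k-1}+\Big(\frac B2+C\Big)t^{\kappa_0}.
\]
The constant $C$ does not depend on $k$ or $B$, so it suffices to take $B\ge2C$.
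\end{proof}

\begin{theorem}[Spontaneous modes]\label{th:main}
Let $p\ge3/2$, and let $F$ be even, $p$-homogeneous, elliptic in the sense of Eq. \eqref{eq:E}, and not a quadratic form. There are $\alpha\in(0,\frac12)$ and $\kappa>0$, depending only on $F$, such that the following holds for every smooth $f\in\Hs$, every $g\in\Hs$ and every $\eps>0$.
\begin{enumerate}
\item There are smooth images $f_k$ with $\norm{f_k-f}_{G^\alpha}\to0$ and
\[
\norm{S_tf_k-S_tg}\le\eps\qquad\text{for all }t\ge\eps\text{ and all }k .
\]
\item There are a solution $\psi$ and a constant $C$ with
\[
\norm{\psi(t)-f}_{G^\alpha}\le Ct^\kappa\quad\text{for }0<t\le1,\qquad\norm{\psi(t)-S_tg}\le\eps\quad\text{for }t\ge\eps .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By contraction we may assume that $g$ is smooth. Take the fields of Lemma \ref{lem:cascade}, and restrict $k$ to a subsequence along which $D(W_k)\to\nu$. Let $\eta>0$. Apply Lemma \ref{lem:shrink} to smooth potentials of $f$ and of $g-f$. We obtain a flat $b$ and a time $t'\le\eta$ with
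\[
\norm{S_{t'}(f+\dv(b\nu))-g}\le\eta .
\]
For an integer $L$ set
\[
w_k(x)=b(\lfloor Lx\rfloor/L)\,W_k(Lx),\qquad f_k=f+\dv w_k .
\]
By Lemma \ref{lem:mod}(ii) and Lemma \ref{lem:super}, we can fix $L$, independent of $k$, such that
\[
\norm{S_{s_k}f_k-f-\dv(bD(W_k))}\le\eta
\]
for some times $s_k\le\eta$. The same lemma and Eq. \eqref{eq:decay} bound $\norm{\Phi_tw_k}_{p'}$ uniformly in $k$ and $t$. For large $k$ we get $\norm{S_{t'+s_k}f_k-g}\le3\eta$. Hence, for $t\ge2\eta$,
\[
\norm{S_tf_k-S_tg}\le3\eta+\sup_{s\le2\eta}\norm{S_sg-g},
\]
which is at most $\eps$ for a small $\eta\le\eps/2$. By Eq. \eqref{eq:c1}, $\norm{w_k}_{C^\alpha}\le C(N^\alpha/4)^k$. This proves the first part whenever $N^\alpha<4$.

By contraction, $\norm{S_tf_k}_*\le\norm{S_t\dv w_k}_*+C\norm f\le C$. So Eq. \eqref{eq:smooth} gives $J(S_tf_k)\le Ct^{-1/(p-1)}$. The embedding of $W^{1,p}$ in $L^2$ is compact. By a diagonal argument and contraction, a subsequence of $S_tf_k$ converges in $\Hs$ for every $t>0$. The limit $\psi$ is a solution, and it stays within $\eps$ of $S_tg$ for $t\ge\eps$.

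Lemma \ref{lem:super}, Lemma \ref{lem:early} with $L$ in place of $N$, and Eqs. \eqref{eq:hom} and \eqref{eq:c2} give, for $t\le t_L$,
\[
\norm{S_tf_k-f}_G\le\norm{S_t\dv w_k}_Q+Ct^{1/(4p)}\le C(4^{-k}+t^{\kappa_0}).
\]
Thus $\norm{\psi(t)-f}_G\le Ct^{\kappa_0}$, and this extends to $t\le1$ after enlarging $C$. As $W^{1,p}\subset L^4$, we also have $\norm{\psi(t)-f}_4\le Ct^{-1/(p-1)}$ for $t\le1$. Eq. \eqref{eq:interp} now proves the second part with $\kappa=(1-2\alpha)\kappa_0-2\alpha/(p-1)$. This is positive for small $\alpha$.
\end{proof}

Taking $g\ne f$ and $\eps$ small gives a solution different from $S_tf$. In particular, there are nonzero solutions with initial condition zero.

\begin{remark}
There is no conflict with $L^2$ contraction. If $g\ne f$ and $\eps$ is small, Lemma \ref{lem:relax} forces $\norm{f_k}\to\infty$. The perturbation has a finest scale of order $N^{-k}$, and its Meyer norm is $O(4^{-k})$, a positive power of that scale.
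\end{remark}

\subsection{Stability above the exponent one half}
\begin{theorem}[Stability]\label{th:stable}
Let $p>1$, and let $F$ be even, $p$-homogeneous and elliptic. Suppose that $\frac12<\alpha<1$, or that $F$ is a quadratic form and $0<\alpha<1$. If $f\in\Hs$ is smooth, $f_k\in\Hs$ and $\norm{f_k-f}_{G^\alpha}\to0$, then $S_tf_k\to S_tf$ in $\Hs$ for every $t>0$. Moreover, $S_tf$ is the only solution that tends to $f$ in $G^\alpha$ as $t\to0$.
\end{theorem}
\begin{proof}
Uniqueness follows from the first claim, applied to $f_k=\psi(1/k)$. If $F$ is quadratic, $S_t$ is a convolution with a smooth kernel, and the claim is clear.

Let $\alpha>\frac12$, so that $\beta=\alpha/(2-\alpha)\in(\frac13,1)$. Choose $\theta\in(1,2]$ with $\beta'=\theta/(2+\theta)<\beta$. Put $K=\frac{\theta+1}{\theta-1}$ and $r_0=2K(J(f)+1)$. Let $f_k=f+\dv w$, where $\eps=\norm w_{C^\alpha}$ is small. For $r\ge r_0$, mollifying $w$ at the scale $r^{-1/(2-\alpha)}$ gives an image $g_r$ with
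\[
\norm{f_k-g_r}_*\le C\eps r^{-\beta},\qquad J(g_r)\le J(f)+C\eps r\le r/K .
\]
Let $\tau(r)$ be the first time at which $J(S_tf_k)\le r$, and let $\Omega(r)=\int_0^{\tau(r)}J(S_tf_k)^{p-1}dt$. The energy identity gives $\Omega(r)\le\norm{f_k}^2/(2r)$. Hence $m=\sup_{r\ge r_0}r^\beta\Omega(r)$ is finite.

Let $\Lambda>1$. At time $\tau(\Lambda r)$, the distance from the flow to $g_r$ is at most $\omega=\Omega(\Lambda r)+C\eps r^{-\beta}$ in $\norm\cdot_*$. It is therefore at most $(2\Lambda r\omega)^{1/2}$ in $L^2$. Lemma \ref{lem:relax}, started at that time, gives
\[
\Omega(r)\le\Omega(\Lambda r)+3\Lambda^{\beta'}\omega .
\]
So $m\le4\Lambda^{\beta'-\beta}m+C\Lambda^{\beta'}\eps$. Fixing a large $\Lambda$, we obtain $m\le C\eps$. The last two claims of Lemma \ref{lem:relax} now give $\tau(r_0)\le C\eps$ and $\norm{S_{\tau(r_0)}f_k-f}^2\le C\eps$. Contraction and the continuity of $t\mapsto S_tf$ finish the proof.
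\end{proof}

For $p\ge3/2$, the two theorems characterize linearity. Smooth images determine their flow in every $G^\alpha$, $0<\alpha<1$, if and only if $F$ is a quadratic form.

\section{Results for mode decompositions}\label{sec:res}
In this section $F$ and $\alpha$ are as in Theorem \ref{th:main}.

\subsection{Modes and extinction times}
For $p<2$ every flow vanishes at a finite time $T_{ext}(f)$. An eigenfunction with eigenvalue $\lambda<0$ has the decay profile $a(t)=[(1+(2-p)\lambda t)^+]^{1/(2-p)}$ \cite{CG20}.

\begin{corollary}[Any mode near any image]
Let $3/2\le p<2$ and let $f$ be a smooth image.
\begin{enumerate}
\item For every eigenfunction $\phi\in\Hs$ and every $\eps>0$, there are smooth $f_k\to f$ in $G^\alpha$ with $\norm{S_tf_k-a(t)\phi}\le\eps$ for $t\ge\eps$. At the same time $\inp{f_k}\phi\to\inp f\phi$.
\item $T_{ext}$ is unbounded on every $G^\alpha$-ball around $f$.
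\end{enumerate}
\end{corollary}
\begin{proof}
For the first part take $g=\phi$ in Theorem \ref{th:main}, and note that $|\inp{f_k-f}\phi|\le\norm{f_k-f}_G\norm{\nabla\phi}_1$. For the second part fix $T$. By Eq. \eqref{eq:hom}, some $g$ has $S_Tg\neq0$. Apply the theorem with $\eps<\min\{T,\norm{S_Tg}\}$.
\end{proof}

With $f=0$, the flow is essentially one mode, although the projection of the data on that mode tends to zero. For one-homogeneous functionals whose flow is an exact spectral decomposition, $T_{ext}(f)=\norm f_*$ \cite{BBCN}. The corollary rules out even the inequality $T_{ext}(f)\le C\norm f_*^{2-p}$ for the flows considered here.

\subsection{Koopman eigenfunctionals}
DMD looks for observables that evolve exponentially. For a linear flow the Fourier coefficients do so, and they are continuous in $G$.

\begin{corollary}[No coarse Koopman eigenfunctionals]
Let $\Theta:\Hs\cap L^4\to\mathbb C$ be continuous for the $G^\alpha$ norm, and suppose that $\Theta(S_tf)=e^{\mu t}\Theta(f)$ for some $\mu\in\mathbb C$, all $f$ and all $t>0$. Then $\Theta$ is constant.
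\end{corollary}
\begin{proof}
Let $f,g$ be smooth. Theorem \ref{th:main} gives smooth $f_k\to f$ in $G^\alpha$ with $S_1f_k\to S_1g$ in $\Hs$. By Eq. \eqref{eq:decay}, $S_2f_k$ is bounded in $W^{1,p}\subset L^6$. It therefore converges to $S_2g$ in $L^4$, and so in $G^\alpha$. Hence $e^{2\mu}\Theta(f)=e^{2\mu}\Theta(g)$. Smooth images are dense in $\Hs\cap L^4$.
\end{proof}

This covers every continuous function of finitely many Fourier coefficients or pixel averages.

\section{Conclusion and future work}\label{sec:con}
For planar elliptic flows with $p\ge3/2$, any nonlinearity lets fine texture create arbitrary coarse modes, even when the texture is small in a norm stronger than Meyer's. Homogeneity of degree one does not prevent this. Smallness in $G^\alpha$ with $\alpha>1/2$ does.

Two gaps remain. The construction does not cover $p<3/2$. The restriction enters only through Lemma \ref{lem:mod}, whose errors must be small enough for Lemma \ref{lem:relax}. Also, the exponent in Theorem \ref{th:main} is obtained by compactness and is not explicit, and we do not claim that $1/2$ is optimal. Locating the transition would show at which resolution spontaneous modes can affect a computed spectrum.

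\bigskip\noindent{\bf List of Symbols}\par\smallskip
\noindent\begin{tabular}{ll}
$F,\ A,\ P$&The integrand, its gradient, and the operator $\dv A(\nabla\cdot)$\\
$J,\ \norm\cdot_*$&The energy norm and its dual\\
$S_t,\ \Phi_t$&The flow of images and the flow of potentials\\
$G,\ G^\alpha,\ \norm\cdot_Q$&Meyer's norm, its H\"older version, and its non-periodic version\\
$D_0,\ D$&The drift of an image and of a potential\\
$d$&The distance between potentials\\
$\Ws(\rho,M)$&Smooth potentials with margin $\rho$ and flow bounded by $M$ in $L^{p'}$
\end{tabular}

\appendix
\section{Proofs of Lemmas \ref{lem:mod} and \ref{lem:early}}\label{sec:app}

\subsection{The margin of a cell}
Let $\Sigma_r$ be the set of points of $\T$ at distance less than $r$ from $\partial Q$, and let $\Sigma=\Sigma_{\rho/2}$.

\begin{lemma}\label{lem:margin}
Let $W\in\Ws(\rho,M)$ and $U(t)=S_t\dv W$. For $s\le1$, the quantity
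\[
\sup_{t\le s}\int_\Sigma U^2+\int_0^s\!\!\int_\Sigma\big(|U|^p+|\nabla U|^p\big)
\]
is at most $Cs^{2/(2-p)}$ if $p<2$. If $p\ge2$, it is at most $C_ms^m$ for every $m$. The constants do not depend on $W$.
\end{lemma}
\begin{proof}
Let $0\le\zeta\le1$ be a smooth cutoff supported in $\Sigma_\rho$, where $U(0)=0$. Testing the equation with $\zeta^nU$, $n>p$, and using Young's inequality gives
\begin{equation}\label{eq:cacc}
\frac d{dt}\int\zeta^nU^2+c\int\zeta^n|\nabla U|^p\le C\int\zeta^{n-p}|U|^p .
\end{equation}
If $p<2$, take $n=2p/(2-p)$. The right side is at most $C(\int\zeta^nU^2)^{p/2}$, and integration proves the claim.

If $p\ge2$, take $n=4p$. For a small $\eps$, cover $\{\zeta>0\}$ with bounded overlap by discs $B$ whose radius $r$ is $\eps$ times the value of $\zeta$ at the center. Since $U=\dv\Phi_tW$, a smoothly weighted mean of $U$ over $B$ is at most $CMr^{-3}$. Poincar\'e's inequality then gives
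\[
\int_B\zeta^{3p}|U|^p\le C\eps^p\int_B\zeta^{4p}|\nabla U|^p+C\eps^{-3p}M^p|B| .
\]
Sum over $B$ and absorb the first term in Eq. \eqref{eq:cacc}. For each $r<\rho$ we find
\[
\mathcal E_r(s):=\sup_{t\le s}\int_{\Sigma_r}U^2+\int_0^s\!\!\int_{\Sigma_r}|\nabla U|^p\le Cs .
\]
On $\Sigma_r$ the Gagliardo--Nirenberg inequality gives $\norm U_p^p\le C\norm U_2^{p/2}\norm{\nabla U}_p^{p/2}+C\norm U_2^p$. As $p\ge2$ and $\mathcal E_r\le C$, it follows that $\int_0^s\int_{\Sigma_r}|U|^p\le Cs^{1/2}\mathcal E_r(s)$. By Eq. \eqref{eq:cacc}, $\mathcal E_{r'}(s)\le Cs^{1/2}\mathcal E_r(s)$ for $r'<r$. Finitely many repetitions give any power of $s$.
\end{proof}

\subsection{Comparison with the periodic flows}
Let $\psi$ be the flow of $\dv W^N$, or of $\dv w$ in the case of Lemma \ref{lem:early}. Put $\delta=1/N$ and
\[
v(y,s)=\delta\,\psi(\delta y,t_Ns),\qquad z=A(\nabla v).
\]
Then $v$ solves the same equation on $\R^2/N\mathbb Z^2$, and the time-integrated flux is unchanged. All integrals and norms on this large torus are normalized by its area.

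Let $Q_i=i+Q$. In Lemma \ref{lem:mod} let $b_i=b(i/N)$. We compare $v$ with the $1$-periodic flows
\[
V_i(s)=S_s(b_i\dv W),\qquad Z_i=A(\nabla V_i).
\]
Write $V_*,Z_*$ for the functions that equal $V_i,Z_i$ on $Q_i$. Choose a smooth partition of unity $\chi_i=\chi(\cdot-i)$ with $\chi\ge0$ and $\chi\ge\frac14$ on $Q$. We require that $\chi$ be supported in $(-\frac\rho2,1+\frac\rho2)^2$ and that $\nabla\chi$ vanish outside the periodic extension of $\Sigma$. In case (i) take $\rho=\frac14$. Define
\[
E(s)=\int\sum_i\chi_i|v-V_i|^2,\qquad\mathcal I(s)=\int\sum_i\chi_i(z-Z_i)\cdot\nabla(v-V_i),\qquad e(T)^2=\sup_{s\le T}E+\int_0^T\mathcal I .
\]
In case (i), $E(0)\le C\delta^2$. When $W\in\Ws(\rho,M)$ is pasted cell by cell, $E(0)=0$, because $W$ vanishes in the margins.

Two cells are neighbors if they touch. Let $X(s)$ be the maximum of $\norm{V_i-V_j}_{L^p(\Sigma)}$ over all pairs of neighbors. Let $Y(s)$ be the root mean square of $\norm{Z_i-Z_j}_{L^{p'}(\Sigma)}$ over these pairs. Let $\Gamma(s)=\max_i\norm{\nabla V_i}_p$, so that $\Gamma\le Cs^{-1/(p-1)}$ by Eq. \eqref{eq:smooth}.

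Test the equation for $v-V_i$ with $\chi_i(v-V_i)$ and sum over $i$. Since $\sum_i\nabla\chi_i=0$,
\[
\tfrac12E'+\mathcal I=-\int\sum_i\Big[(v-V_i)(z-Z_i)-(v-V_*)(z-Z_*)\Big]\cdot\nabla\chi_i .
\]
H\"older's inequality in each cell gives
\[
\tfrac12E'+\mathcal I\le C\big(\ell\,Y+X\norm{z-Z_*}_{p'}+XY\big),
\]
where $\ell$ is the root mean square of $\norm{v-V_i}_{L^p(Q_i)}$ over the cells. If $p<2$, then $\ell\le CE^{1/2}$. If $p\ge2$, Poincar\'e's inequality in each cell and Eq. \eqref{eq:E} give $\ell\le C(E^{1/2}+\mathcal I^{1/p})$. By Eq. \eqref{eq:flux},
\begin{equation}\label{eq:zZ}
\norm{z-Z_*}_{p'}\le C\mathcal I^{1/p'}+C\,\mathbf 1_{p>2}\,\mathcal I^{1/2}\Gamma^{(p-2)/2}.
\end{equation}
We integrate in time and use Young's inequality. With all integrals taken over $[0,T]$,
\begin{align}
e(T)^2&\le C\Big[E(0)+\Big(\int Y\Big)^2+\int(X^p+XY)\Big]&&\text{if }p<2,\label{eq:low}\\
e(T)^2&\le C\Big[E(0)+\Big(\int Y\Big)^2+\int\big(X^p+Y^{p'}+X^2\Gamma^{p-2}\big)\Big]&&\text{if }p\ge2.\label{eq:high}
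\end{align}

\paragraph{An initial interval}
Let $W\in\Ws(\rho,M)$ and $s_0\le1$. Lemma \ref{lem:margin} applies to every $V_i$. If $p<2$, put $\sigma=s_0^{1/(2-p)}$. Since $p'>2$, the quantity $Y^{p'}$ is at most the mean of $\norm{Z_i-Z_j}^{p'}_{L^{p'}(\Sigma)}$. Therefore
\begin{equation}\label{eq:init}
\sup_{s\le s_0}X\le C\sigma,\qquad\int_0^{s_0}X^p\le C\sigma^2,\qquad\int_0^{s_0}Y\le Cs_0^{1/p}\sigma^{2/p'}=C\sigma .
\end{equation}
If $p\ge2$, bound maxima and means by sums over the $O(N^2)$ pairs. On dyadic time intervals $\Gamma^{p-2}$ is at most a fixed power of $1/s$. Thus, for every $m$,
\begin{equation}\label{eq:init2}
\int_0^{s_0}\big(Y+X^p+Y^{p'}+X^2\Gamma^{p-2}\big)\le C_mN^2s_0^m .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:early}]
Eqs. \eqref{eq:low}--\eqref{eq:init2}, with $T=s_0=s\le1$, give $\norm{v(s)-V_*(s)}\le C_Ns$. Hence $\psi(t)$ is within $Ct$ of $NV_*(N\cdot,t/t_N)$ in $L^2$, and so in $\norm\cdot_Q$. Testing cell by cell and rescaling shows that $\norm{NV_*(N\cdot)}_Q\le\max_i\norm{V_i}_Q$.
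\end{proof}

\subsection{Proof of Lemma \ref{lem:mod}}
We claim that there are exponents $0<\gamma_2\le\gamma_1<1$ and a time $T=o(1/t_N)$ such that
\begin{equation}\label{eq:claim}
e(T)+\max_i\norm{V_i(T)}\le C\delta^{\gamma_1},\qquad\int_0^T\norm{z-Z_*}_{p'}\le C\delta^{\gamma_2},\qquad\gamma_1+\gamma_2>1 .
\end{equation}
We treat case (ii) first. All constants are then independent of $W\in\Ws(\rho,M)$.

\paragraph{Neighboring cells}
Let $U(t)=S_t\dv W$. By Eq. \eqref{eq:smooth} and the bound $\norm{U'(t)}\le2\norm{U(t/2)}/t$, we have $\norm{U(t)}+t\norm{U'(t)}\le Ct^{-1/(2(p-1))}$. So the derivative of $cU(|c|^{p-2}s)$ in the amplitude $c$ has norm at most $C|c|^{p'/2-1}s^{-1/(2(p-1))}$. The function $\sgn(b)|b|^{p'/2}$ is Lipschitz, because $b$ is flat. Hence neighbors satisfy
\begin{equation}\label{eq:nb}
\norm{V_i(s)-V_j(s)}\le C\delta\,s^{-1/(2(p-1))}.
\end{equation}

\paragraph{The range $3/2\le p<2$}
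By Eqs. \eqref{eq:decay} and \eqref{eq:smooth}, all $V_i$ vanish after a time $T$ that does not depend on $N$. Put $\sigma=\delta^{2/p'}$ and $s_0=\sigma^{2-p}$. For $s\ge s_0$, Eq. \eqref{eq:nb} gives $X\le C\sigma(s_0/s)^{1/(2(p-1))}$. As $p>2(p-1)$, it follows that $\int_{s_0}^TX^p\le C\sigma^ps_0=C\sigma^2$. By Eqs. \eqref{eq:diss}, \eqref{eq:flux} and \eqref{eq:nb},
\[
\int_s^{2s}Y\le Cs^{1/p}\big(\delta^2s^{-1/(p-1)}\big)^{1/p'}=C\sigma .
\]
There are $O(\log N)$ dyadic intervals between $s_0$ and $T$. Together with Eqs. \eqref{eq:low} and \eqref{eq:init}, this gives $e(T)\le C\sigma\log N$. By Eq. \eqref{eq:zZ}, the flux error is at most $Ce(T)^{2/p'}$. We may therefore take $\gamma_1$ and $\gamma_2$ just below $2/p'$ and $(2/p')^2$. Since $p\ge3/2$, the sum of these two numbers is at least $\frac23+\frac49>1$.

\paragraph{The range $p\ge2$}
Put $\sigma=\delta^{p'/2}$. Take $T=C\sigma^{2-p}$ if $p>2$, and $T=C\log N$ if $p=2$. By Eqs. \eqref{eq:decay} and \eqref{eq:smooth}, $\norm{V_i(T)}\le\sigma$. For $p>2$, Eq. \eqref{eq:decay} also gives $\Gamma^{p-2}\le C/s$. In both cases $\int_0^T\Gamma^{p-2}\le C\log N$.

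Let $s_0=\delta^\eps$, and write $\lesssim$ for an inequality up to a factor $C_\eps\delta^{-C\eps}$. By Eq. \eqref{eq:init2}, the interval $[0,s_0]$ contributes less than any power of $\delta$. Let $\bar I$ be the mean of $I(V_i,V_j)$ over neighbors. On $[s_0,T]$ we have
\[
\Gamma\lesssim1,\qquad\int\Gamma^p\lesssim1,\qquad\norm{V_i-V_j}\lesssim\delta,\qquad\int\bar I\lesssim\delta^2,\qquad Y^2\le C\bar I\,\Gamma^{p-2}.
\]
The last bound follows from Eq. \eqref{eq:flux} and $I\le C\Gamma^p$. By H\"older's inequality,
\[
\int Y\le C\Big(\int\bar I\Big)^{\frac12}\Big(\int\Gamma^{p-2}\Big)^{\frac12}\lesssim\delta,\qquad
\int Y^{p'}\le C\Big(\int\bar I\Big)^{\frac{p'}2}\Big(\int\Gamma^p\Big)^{1-\frac{p'}2}\lesssim\sigma^2 .
\]
The Gagliardo--Nirenberg inequality $\norm u_p\le C\norm u^{p'/2}\norm{\nabla u}_p^{1-p'/2}$ on $\Hs$ gives $X\lesssim\sigma$. Poincar\'e's inequality gives $X\le C\Gamma$. Hence $\int(X^p+X^2\Gamma^{p-2})\lesssim\sigma^2$, and Eq. \eqref{eq:high} yields $e(T)\lesssim\sigma$. By Eq. \eqref{eq:zZ}, the flux error is at most
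\[
CT^{1/p}e(T)^{2/p'}+Ce(T)(\log N)^{1/2}\lesssim\sigma .
\]
For small $\eps$ we may therefore take $\gamma_1=\gamma_2$ just below $p'/2$, and $p'>1$.

\paragraph{Case (i)}
Here $W$ is fixed and smooth. For all $s\ge0$ we have $\Gamma\le C$, and contraction gives $\norm{V_i-V_j}\le C\delta$. For $p\ge2$ the argument above applies with $s_0=0$. For $p<2$ we get directly $X\le C\delta$ and $\int_0^TY\le C\sigma$. Since $\delta\le\sigma$ and $\delta^p\le\sigma^2$, Eq. \eqref{eq:low} gives $e(T)\le C\sigma$. This proves Eq. \eqref{eq:claim} in all cases.

\paragraph{Return to the original scale}
Let $t'=t_NT$, so that $t'\to0$. For $t=t_Ns\le t'$, the field $\Phi_tW^N$ is within $C\delta^{\gamma_2}$ in $L^{p'}$ of the field that equals $(\Phi_s(b_iW))(Nx)$ on the $i$th cell. This bounds its norm by $M\norm b_\infty+o(1)$.

By Eqs. \eqref{eq:decay} and \eqref{eq:claim}, $\Phi_T(b_iW)$ is within $C\delta^{\gamma_1}$ of $b_i\Phi_\infty W$. The field $\Phi_\infty W$ has no divergence. It therefore equals $D(W)+\nabla^\perp\Psi$, with $\Psi$ periodic and $\norm\Psi_{p'}\le CM$. It follows that
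\[
\big\lVert\Phi_{t'}W^N-b\,D(W)-\nabla^\perp\big[\delta\,b\,\Psi(N\cdot)\big]\big\rVert_{p'}\le C\delta^{\gamma_2}.
\]
Let $g=\dv(bD(W))$, and note that $J(g)\le C$. We have shown that
\[
\norm{\psi(t')-g}_*\le C\delta^{\gamma_2},\qquad\norm{\psi(t')-g}\le N\norm{v(T)}+\norm g\le C\delta^{\gamma_1-1}.
\]
Since $\gamma_1+\gamma_2>1$, there is $\theta\in(1,2]$ with $\gamma_2>\theta(1-\gamma_1)$. Apply Lemma \ref{lem:relax} to $\psi(t')$ and $g$, with a fixed large $r$. It gives $\Omega\to0$, $\tau\to0$ and $\norm{\psi(t'+\tau)-g}\to0$. During this last interval the potential changes by at most $C\Omega$ in $L^{p'}$. So its norm stays below $M\norm b_\infty+o(1)$, and its mean differs from that of $bD(W)$ by $o(1)$. The lemma follows with $\tau_N=t'+\tau$.\qed

\end{document}
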